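\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Competing with Every Path: Graph Bandit Learning under Time-Varying Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the graph bandit problem, an agent walks on a known graph and observes only the reward of the node it occupies. The problem was posed for fixed reward distributions, where the best plan is to reach one node and stay. We let the rewards change arbitrarily over time and compare the agent with any path on the same graph. On every connected graph that is not complete, the minimax regret against paths that make $P$ moves in $T$ steps is
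\[
\min\Big\{T,\ \sqrt{(n+\lambda P)T}+(\alpha+\kappa P)^{1/3}T^{2/3}\Big\}
\]
up to a factor $T^{o(1)}$. Here $n$ is the number of nodes and $\alpha$ is the independence number. The parameters $\lambda$ and $\kappa$ are the largest number of nodes, and of independent nodes, that a ball contains per unit of its radius. One algorithm attains this rate for all $P$ simultaneously. Thus the price of a benchmark's move is set by the growth of the graph, and there is no polynomial penalty for the diameter. On a line the rate is $(n+P)^{1/3}T^{2/3}$, whereas batching a standard tracking algorithm gives $(n^2P)^{1/3}T^{2/3}$. The main tool is a way of combining learners in distant regions whose cost is additive, instead of multiplicative, in the number of regions and the number of restarts.
\end{abstract}

\section{Introduction}

A robot that learns where to collect rewards cannot pull arms in an arbitrary order, since it has to travel between them. Zhang, Johansson and Li~\cite{ZJL} modeled this as the \emph{graph bandit} problem: the arms are the $n$ nodes of a connected graph of diameter $D$, and each step leads to a neighboring node. For fixed reward distributions they proved a regret bound of $O(\sqrt{nT\log T}+Dn\log T)$. They proposed time-varying rewards as a direction for future work.

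Their applications call for this extension. Litter, signal strength and demand for connectivity all drift across a map, and a good plan follows them. The appropriate benchmark is then a path that obeys the same graph as the agent. How much must the agent lose against the best path with $P$ moves, and which features of the map determine the answer?

Existing tools give a weak bound. EXP3.S~\cite{Auer} competes with $P$ switches at regret $\tilde O(\sqrt{n(P+1)T})$. Running it in batches~\cite{ADT}, with $D$ steps of each batch reserved for travel, gives
\begin{equation}\label{eq:old}
\tilde O\big((Dn(P+1))^{1/3}T^{2/3}\big).
\end{equation}
This bound pays for a search of the whole graph after each move of the benchmark, and for a trip across the graph at each comparison. Neither payment is easy to avoid. Searching only near the agent fails, because the benchmark may be somewhere else. A distant region can be inspected only occasionally, and the best node of that region moves between inspections.

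\textit{Contributions.}
We determine the minimax regret for every graph, horizon and number of moves, up to a subpolynomial factor. Theorem~\ref{thm:upper} gives an algorithm, \texttt{G-Track}, that attains the rate in the abstract without knowing $P$. Theorem~\ref{thm:lower} gives the matching lower bound on each individual non-complete graph, even when $P$ is known. The factor between the two bounds is $(\log T)^{O(1)}\exp(O(\sqrt{\log D\log\log T}))$. It is polylogarithmic when $D$ is polylogarithmic. We do not know whether it can be made polylogarithmic in general.

The upper bound rests on a composition result (Proposition~\ref{prop:combine}). Suppose each of $b$ regions has a learner with regret $\sqrt{VT}$ against some class of paths. We build a learner that competes with every concatenation of $b$ paths from any one region. Apart from logarithms and a term for travel, its regret is $\sqrt{bVT}$, although each region by itself already calls for $\sqrt{bVT}$. Since the factor $b$ is paid only once, the result can be iterated over all spatial scales.

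\subsection{Related work}

\noindent\textbf{Graph bandits.}
Besides~\cite{ZJL}, recent work considers local movement on graphs whose edges change over time~\cite{Flicker,LocalWalks}. The reward distributions in those papers are fixed.

\vspace{5pt}
\noindent\textbf{Switching and movement costs.}
Against a fixed arm, $n$-armed adversarial bandits with unit switching costs have regret $\tilde\Theta(n^{1/3}T^{2/3})$~\cite{ADT,DDKP}, and Gan~\cite{Gan} recently found the exact logarithmic factor. Koren, Livni and Mansour~\cite{KLM} characterized the regret for metric movement costs through covering numbers. Theirs is the closest geometric result, but its benchmark does not move, and its learner reaches any arm in one round. Results for adversarial deterministic MDPs~\cite{DMDP,DH} do cover hard movement constraints. They compete with a fixed policy and are not tight graph by graph.

\vspace{5pt}
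\noindent\textbf{Moving benchmarks.}
Regret in terms of the path length of a benchmark goes back to Zinkevich~\cite{Zinkevich} for convex losses. Non-stationary Lipschitz bandits have been studied in terms of the number of significant shifts~\cite{NGV}. M.~Zhang~\cite{MZ} recently matched the guarantee of EXP3.S without knowing the number of switches, which is impossible against adaptive adversaries~\cite{MarZim}. In all these works the learner moves freely. Our construction shares three devices with~\cite{MZ}: searching for improvements on dyadic intervals, giving challengers a very small initial weight, and doubling a parameter when certified gains pay for it. Our algorithm must in addition travel to each experiment, and its challengers are entire learning algorithms.

\vspace{5pt}
\noindent\textbf{Other related work.}
Combining bandit algorithms is known as corralling~\cite{Corral}. Retaining sampled candidates that prove useful, and improving a learner in layers, are ideas from memory-bounded prediction~\cite{PZ}. A recursion that loses a polylogarithmic factor per level also appears in edit distance estimation~\cite{AKO}. We use the Prod update with unbalanced weights~\cite{CMS,SNL}, implicit exploration~\cite{Neu}, and ball growing~\cite{AP}. Random cyclic shifts of a batch are also used in~\cite{Gan}.

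\vspace{5pt}
\textit{Notation:} We write $[l:h]=\{l,\dots,h\}$ and $x^+=\max\{x,0\}$. A \emph{window} is an interval $[jw+1:(j+1)w]$ with $j\ge0$ and $w\in\{1,2,4,\dots\}$. Throughout, $L$ is the least power of two with $L\ge100\log_2T$.

\section{Problem formulation}

Let $G=(S,\mathcal E)$ be a known connected undirected graph with $n\ge2$ nodes, distance $d$ and diameter $D$. A path is \emph{admissible} if consecutive nodes are equal or adjacent. A table of rewards $f_t(s)\in[0,1]$, for $t\in[1:T]$ and $s\in S$, is fixed in advance and hidden from the agent. The agent knows $T\ge3$ and starts at a given node $s_0$. It follows an admissible path $s_0,s_1,\dots,s_T$, chosen online and possibly at random. At step $t$ it observes only $f_t(s_t)$.

For a sequence of nodes $u=(u_1,\dots,u_T)$ and an algorithm $\mathcal A$, define
\[
P(u)=\sum_{t<T}d(u_t,u_{t+1}),\qquad
R(\mathcal A,f,u)=\E\sum_{t=1}^T\big(f_t(u_t)-f_t(s_t)\big).
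\]
If $u$ is admissible, $P(u)$ is its number of moves. The minimax regret is
\[
R^*(G,T,P)=\inf_{\mathcal A}\ \sup_f\ \max_{u\text{ admissible},\,P(u)\le P}R(\mathcal A,f,u).
\]

For $X\subseteq S$, let $\alpha(X)$ be the independence number of the induced graph $G[X]$, and put $\alpha=\alpha(S)$. Let $B(x,r)$ be the closed ball of radius $r$ around $x$. With maxima over nodes $x$ and integers $r\ge1$, define
\[
\lambda=\max_{x,r}\frac{|B(x,r)|}{r},\qquad \kappa=\max_{x,r}\frac{\alpha(B(x,r))}{r}.
\]
Then $1\le\kappa\le\lambda\le n$ and $\kappa\le\alpha\le n$. The rate we establish is
\[
\Psi(P)=\sqrt{(n+\lambda P)T}+(\alpha+\kappa P)^{1/3}T^{2/3}.
\]
Regret never exceeds $T$. For the upper bound we may therefore assume that $n\le T$ and that $T$, hence also $L$, exceeds a sufficiently large absolute constant.

\section{Offline Planning}

This section constructs the routes and regions used by the learner. Neither depends on the rewards. Call $X$ \emph{connected} if $G[X]$ is connected, and write $d_X$ for the distance in $G[X]$. Alternate nodes of a shortest path are independent, so $G[X]$ has diameter at most $2\alpha(X)-1$.

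\begin{lemma}[Tours]\label{lem:tour}
If $X$ is connected and $\emptyset\ne U\subseteq X$, some closed admissible path in $X$ visits all of $U$ in at most $|U|+7\alpha(X)$ steps.
\end{lemma}
\begin{proof}
Cover $G[U]$ by the smallest possible number $c$ of disjoint paths. Choosing one endpoint of each gives an independent set, since otherwise two paths could be joined. So $c\le\alpha(X)$.

Next build a connected dominating set as in~\cite{DM}. Start from one node. While some node is at distance two from the current set, add it together with a connecting node. The first node and the nodes added at distance two are independent, so the final set has at most $2\alpha(X)-1$ nodes. Take a spanning tree of this set and attach the endpoints of the $c$ paths. The resulting tree has at most $2\alpha(X)-2+2c$ edges.

The paths and the tree form a connected multigraph whose odd-degree nodes all lie in the tree. Doubling a suitable set of tree edges makes every degree even. An Euler tour then has at most $|U|-c+2(2\alpha(X)-2+2c)\le|U|+7\alpha(X)$ steps. If there are no edges, use one waiting step.
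\end{proof}

Fix $\delta\in(0,1]$, the fraction of time we are willing to spend on travel. Define
\[
\omega(X)=|X|+\alpha(X)/\delta,\qquad \Lambda=\lambda+\kappa/\delta .
\]
The weight $\omega$ is monotone and subadditive, and $\omega(B(x,r))\le\Lambda r$.

\begin{lemma}[Regions]\label{lem:split}
Let $X$ be connected, let $P\ge1$ be an integer, and let $W\ge L\Lambda P$. There are at most $(1+\log_2n)(1+34\,\omega(X)/W)$ connected subsets of $X$, each of weight at most $W$, such that every ball of radius $P$ in $G[X]$ lies in one of them.
\end{lemma}
\begin{proof}
All balls and distances in this proof are taken in $G[X]$. Let $Y$ be the set of centers whose balls are not yet covered. We cover at least half of these balls with at most $1+34\,\omega(X)/W$ sets. Repeating this at most $1+\log_2n$ times proves the lemma.

Put $Y'=Y$. While $Y'$ is nonempty, pick $x\in Y'$ and the least $j\ge0$ with
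\[
|Y'\cap B(x,3(j+1)P)|\le2\,|Y'\cap B(x,3jP)|.
\]
Then $j\le\log_2n$. Call $Y'\cap B(x,3jP)$ a kernel, and delete $B(x,3(j+1)P)$ from $Y'$. The kernels contain at least half of $Y$, and distinct kernels are more than $3P$ apart.

Consider the components of the graph induced by the union of the radius-$P$ balls around kernel nodes. Each such ball lies in one component. Each component comes from one kernel, so its weight is at most $\Lambda P(3\log_2n+1)\le W/4$. No edge joins two components. Hence there are at most $\alpha(X)$ of them, and their weights sum to at most $\omega(X)$.

By Lemma~\ref{lem:tour}, a tour of at most $8\alpha(X)$ steps meets every component. Give each step mass $2/\delta$, which is at least the weight of a single node. Add the weight of each component to the first step that meets it. The total mass is at most $17\omega(X)$, and each step has mass at most $W/2$. Cut the tour greedily into segments of mass at most $W$, all but the last having mass at least $W/2$. A segment together with the components charged to it is connected and has weight at most $W$.
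\end{proof}

\section{Graph Bandit Learning against Moving Paths}

\subsection{The Algorithm}

The algorithm is assembled from learners with the following guarantee.

\begin{definition}\label{def:learner}
For connected $X$ and real $P>0$, let $\U(X,P)$ be the set of finite sequences $u$ in $X$ with $\sum_td_X(u_t,u_{t+1})<P$. A \emph{$(V,\theta)$-learner for $(X,P)$} is given a horizon $H\le T$, chooses its own first node, and follows an admissible path in $X$. For every reward table and every $u\in\U(X,P)$ with $H$ terms, it satisfies, with probability at least $1-1/T$,
\begin{equation}\label{eq:learner}
\sum_{t\le\tau}\big(f_t(u_t)-f_t(s_t)\big)\le\theta\tau+\sqrt{VH}\qquad\text{for all }\tau\le H.
\end{equation}
\end{definition}

Shorter sequences are handled by repeating their last term. The class $\U(X,1)$ consists of the constant sequences. Every class $\U(X,P)$ is closed under taking subsequences. Each of its members is a concatenation of at most $b$ members of $\U(X,P/b)$, as one sees by grouping the terms according to the distance covered so far.

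\vspace{5pt}
\noindent\textbf{The base learner.}
This learner competes with a fixed node of $X$. Put $Q=|X|+\lceil9\alpha(X)/\delta\rceil$. Divide time into batches of $Q+9\alpha(X)$ steps, and let $K$ be the number of complete batches. If $K<L$, stay still. Otherwise put $\eta_0=\sqrt{L/K}$ and do the following in each batch.
\begin{enumerate}
\item Let $p_i\propto\exp(-\eta_0\sum\hat\ell(i))$ for $i\in X$, where the sum is over earlier batches.
\item Round each $Qp_i$ up or down to an integer $Q_i$, with $\E Q_i=Qp_i$ and $\sum_iQ_i=Q$. To do so, lay intervals of lengths $Qp_i$ end to end and count the points of a uniformly shifted integer lattice in each.
\item Take a tour of $\{i:Q_i>0\}$ from Lemma~\ref{lem:tour}. By waiting, turn one visit to each such $i$ into $Q_i$ \emph{marked} steps. Pad with unmarked waiting steps to a cycle of length $Q+7\alpha(X)$.
\item Spend $2\alpha(X)$ steps reaching a uniformly random position of the cycle, then go around once.
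\item Let $Y_i$ be $1/Q$ times the sum of the losses $1-f_t(i)$ over the marked steps at $i$. Set $\hat\ell(i)=Y_i/(p_i+\eta_0/Q)$.
\end{enumerate}

\vspace{5pt}
\noindent\textbf{Slots and plans.}
Suppose $G[X]$ has diameter at most $r$, where $r\ge1$ is an integer. To share the agent among several learners inside $X$, put $q=\lceil r/\delta\rceil$ and divide the horizon into $M=\lfloor H/(r+q)\rfloor$ \emph{slots} of $r+q$ steps. A \emph{plan} is a copy of a learner in a given state, with all its random bits already drawn. To execute a plan, the agent spends $r$ steps reaching the node that the copy wants to visit next, and then obeys the copy for $q$ steps. The reward $Z_t\in[0,1]$ of slot $t$ is the average over these $q$ steps. It depends only on the plan and the slot.

Afterwards the agent either keeps the new state of the copy, which we call \emph{training}, or restores the old state, which we call \emph{borrowing}. A copy therefore experiences only the concatenation of its training slots.

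A \emph{default} consists of a set $F$ of \emph{free} slots and, for each $t\in F$, a distribution over plans that can be borrowed. We write $z_t$ for its mean reward. A default will always be produced online by parts of the algorithm that never use the outcome of a free slot. After conditioning on their randomness, we may treat $F$ and $(z_t)$ as fixed.

\vspace{5pt}
\noindent\textbf{Trials.}
A \emph{trial} tests whether a $(V,\theta)$-learner can gain about $a$ over the default in a window of $w\le M$ slots, where $1\le a\le w$. Given $v\ge\max\{1,V/q\}$, its parameters are
\begin{equation}\label{eq:params}
\rho=L^7vw/a^2,\qquad \eta=L^6/a,\qquad h=\lceil4\rho w\rceil .
\end{equation}
We use trials only when $\rho\le1/4$, so that $h\le w$. Note that $\rho a\ge1$, $\rho w\ge L^7$ and $\eta/\rho\le1/L$.

The trial creates a fresh copy of the learner with horizon $hq$. Independently, each free slot of the window becomes a \emph{training} slot with probability $\rho$, a \emph{control} slot with probability $\rho$, and otherwise neither. Slots of the first two kinds are \emph{claimed}. In a training slot the copy is trained and $e_t=Z_t/\rho$. In a control slot the default is played and $e_t=-Z_t/\rho$. In every other slot $e_t=0$. The \emph{score} of the trial is the running sum $\eta^{-1}\sum_t\ln(1+\eta e_t)$.

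The trial \emph{retires} as soon as its score is below $-3La$ or it has claimed $h$ slots. From then on $e_t=0$, and the default is played whenever the trial claims a slot or is borrowed. The trial \emph{succeeds} if its score at the end of the window is at least $a/2$.

A \emph{series} runs trials with common parameters $(v,w,a)$ in the successive windows of length $w$, the last of which may be cut short. Several trials may share a window, in which case one random draw per slot assigns it to at most one of them. A trial $i$ with current score $\psi_i$ has weight $\nu_i=T^{-3}e^{\eta\psi_i}$. The \emph{proposal} of the series borrows trial $i$ with probability $\nu_i/(1+\sum_j\nu_j)$, and otherwise plays the default. The sum is over the trials of the current window.

\vspace{5pt}
\noindent\textbf{Combining regions.}
Algorithm~\ref{alg:combine} stacks many series, each of which tries to improve on the previous one. They all run during the same $M$ slots.

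\begin{algorithm}[ht]
\caption{\texttt{Combine}}\label{alg:combine}
\textbf{Input:} Region $X$, parameters $r,\delta,H$, and $b$ learners inside $X$ with common parameters $(V,\theta)$.
\begin{algorithmic}[1]
\STATE Set $v=1+V/q$ and $\Gamma_*=L^{12}\sqrt{bvM}$. If $M=0$, stay still.
\STATE Create $L^6$ \emph{stages} for each of $\Gamma=M,M/2,M/4,\dots$ with $\Gamma\ge\Gamma_*$, in this order.
\STATE Each stage draws $(k,w)$ uniformly from the pairs in $\{1,2,4,\dots\}^2$ with $k\le b$, $kw\le M$ and $a:=\Gamma/(kL^3)\le w$. It runs a series with $m=bL^2/k$ trials per window.
\STATE Each trial independently uses learner $i$ with probability $(1+c_i)/(b+\sum_jc_j)$. The counters $c_i$ belong to the stage and start at zero. After a window with a success, the stage increments $c_i$ for the learner $i$ of one successful trial.
\STATE The default of the first stage stays at a fixed node, and all slots are free. The default of each later stage is the proposal of the previous stage, on the slots that no earlier stage has claimed.
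\STATE Offer each slot to the stages in order. If none claims it, play the last proposal (the initial default if there are no stages).
\end{algorithmic}
\end{algorithm}

\noindent\textbf{The full algorithm.}
Apply \texttt{Combine} recursively to the regions of Lemma~\ref{lem:split}, with base learners at the bottom. Proposition~\ref{prop:known} below shows that this gives a $(\mathsf V(\theta,P),\theta)$-learner for $(S,P)$, where
\begin{equation}\label{eq:V}
\mathsf V(\theta,P)=\Phi\cdot\Big(n+\lambda P+\frac{\alpha+\kappa P}{\theta}\Big),\qquad
\Phi=\beta^2L^{30+27\log_\beta D},\qquad
\beta=2^{\lceil\sqrt{\log_2(2D)\log_2L}\,\rceil}.
\end{equation}

Algorithm~\ref{alg:track} removes the need to know $P$. Call $\eps\in\{1,\frac12,\frac14,\dots\}$ a \emph{level} if $\mathsf V(\eps,1)\le\eps^2T$. For a level $\eps$, define $P_\eps\ge1$ by $\mathsf V(\eps,P_\eps)=\eps^2T$. The levels are consecutive powers of two ending at $1$, there are at most $L$ of them, and $P_\eps$ increases with $\eps$. If there is no level, the agent stays still.

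\begin{algorithm}[ht]
\caption{\texttt{G-Track}}\label{alg:track}
\textbf{Input:} Graph $G$ and horizon $T$.
\begin{algorithmic}[1]
\STATE Let $\eps$ be the smallest level.
\WHILE{fewer than $T$ steps have been taken}
\STATE Start an \emph{epoch}, with slots defined by $X=S$, $r=D$, $\delta=\eps$ and $H=T$.
\STATE Create a \emph{main} copy of the $(\eps^2T,\eps)$-learner for $(S,P_\eps)$, with horizon $qM$. Train it in each slot with probability $1/2$. The other slots are free, and the default borrows the main copy.
\FOR{each level $\gamma>\eps$}
\STATE Set $b=\gamma/\eps$, $v=8\gamma\eps M$ and $\Gamma=L^{16}\gamma M$.
\STATE For every pair $(k,w)$ allowed in line 3 of Algorithm~\ref{alg:combine}, create a series with $a=\Gamma/(kL^3)$. In each window, with probability $\min\{1,L/k\}$, it runs one trial of the $(\mathsf V(\gamma,P_\gamma/b),\gamma)$-learner for $(S,P_\gamma/b)$.
\ENDFOR
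\STATE In each free slot, choose among these exclusive options. Each current trial claims the slot with its probability $2\rho$. The proposal of each series is played with probability $1/(2L^3)$. Otherwise the default is played.
\STATE When any trial succeeds, end the epoch and double $\eps$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\subsection{Main Theorems}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that, for every connected graph, every reward table $f$ and every sequence of nodes $u$,
\[
R(\textup{\texttt{G-Track}},f,u)\le C(\log T)^Ce^{C\sqrt{\log D\log\log T}}
\Big(\sqrt{(n+\lambda P(u))T}+(\alpha+\kappa P(u))^{1/3}T^{2/3}\Big).
\]
\end{theorem}

Only the case $D<n\le T$ is nontrivial, and there the leading factor is $T^{o(1)}$ uniformly over graphs. The proof goes through three propositions.

\begin{proposition}[Fixed nodes]\label{prop:base}
For connected $X$ and $\delta\in(0,1]$, the base learner is an $(L^2\omega(X),\delta)$-learner for $(X,1)$.
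\end{proposition}

\begin{proposition}[Additive composition]\label{prop:combine}
Let $G[X]$ be connected with diameter at most the integer $r\ge1$. Let $b\ge1$ be a power of two and let $\theta,\delta\in(0,1]$. Suppose $X_1,\dots,X_b\subseteq X$ are connected and each $(X_i,P')$ has a $(V,\theta)$-learner. Suppose also that every $u\in\U(X,P)$ is, for some $i$, a concatenation of at most $b$ members of $\U(X_i,P')$. Then \textup{\texttt{Combine}} is an $\big(L^{25}b(V+r/\delta),\ \theta+\delta\big)$-learner for $(X,P)$.
\end{proposition}

\begin{proposition}[Known path length]\label{prop:known}
For all $\theta\in(0,1]$ and $P>0$, there is a $(\mathsf V(\theta,P),\theta)$-learner for $(S,P)$.
\end{proposition}

\textit{Proof Sketch:}
We ignore logarithms here. Complete proofs are in Appendices~\ref{app:upper} and~\ref{app:base}.

Suppose the default trails the benchmark by $\Gamma$. Then there are $k\le b$ windows of equal length in each of which it trails by $\Gamma/k$. The agent does not know these windows or the region of the benchmark. However, the region is the same in all of them. Because the counters favor regions that have succeeded, $b/k$ trials per window suffice to obtain order $k$ successful windows. These may come from other regions, which is harmless, since every success yields a real gain.

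Retirement limits the total cost of the trials to $bvM/\Gamma$. The stages can therefore reduce $\Gamma$ until it is about $\sqrt{bvM}$. This proves Proposition~\ref{prop:combine}.

Each round of the recursion multiplies the weight of the region, the allowed path length and the parameter $V$ by $\beta$, and loses a polylogarithmic factor. Slots at each scale are only as long as the diameter at that scale requires. There are about $\log_\beta D$ rounds, which gives Proposition~\ref{prop:known}.

Finally, if the level of an epoch is too small, a trial succeeds before the regret becomes large. If the level is already large enough, a success certifies a gain that pays for the next epoch.\qed

\begin{remark}[Time-varying distributions]
Suppose rewards are drawn, independently of the agent, from distributions with arbitrary means $\mu_t(s)$. Let $s_t^*$ maximize $\mu_t$. Theorem~\ref{thm:upper} does not require $u$ to be admissible. Conditioning on the realized table, it therefore bounds $\E\sum_t(\mu_t(s_t^*)-\mu_t(s_t))$ with $P(u)=\sum_td(s_t^*,s_{t+1}^*)$. The distributions may change at every step.
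\end{remark}

\begin{theorem}[Lower bound on every graph]\label{thm:lower}
There is an absolute constant $c>0$ such that, for every connected non-complete graph $G$, every $T\ge3$ and every $P\ge0$,
\[
R^*(G,T,P)\ge\frac{c}{\log T}\min\{T,\Psi(P)\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Complete graphs must be excluded: there the problem is the ordinary adversarial bandit, with rate $\sqrt{n(P+1)T}$ up to logarithms~\cite{Auer}.

\begin{remark}[Comparison to batching]
The square-root part of the lower bound also holds for an agent that can jump between arbitrary nodes. Hence the batching argument behind~\eqref{eq:old} cannot give less than $(D(n+\lambda P))^{1/3}T^{2/3}$ in its nontrivial range, whichever algorithm is batched. Theorem~\ref{thm:upper} removes the factor $D^{1/3}$ and replaces $n,\lambda$ by $\alpha,\kappa$ in this term.
\end{remark}

\section{Examples}

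The table evaluates the rate on the five non-complete graph types simulated in~\cite{ZJL}, and on a dense example. That example is a corridor of $\ell\ge2$ rooms, each a clique of $m\ge2$ nodes, with one edge between consecutive rooms. Constants are omitted. The rates hold up to $T^{o(1)}$ and are capped at $T$.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcccl}
\hline
Graph & $\alpha$ & $\lambda$ & $\kappa$ & Minimax regret\\
\hline
Line, circle & $n$ & $1$ & $1$ & $(n+P)^{1/3}T^{2/3}$\\
Square grid & $n$ & $\sqrt n$ & $\sqrt n$ & $(n+\sqrt n\,P)^{1/3}T^{2/3}$\\
Complete binary tree & $n$ & $n/\log n$ & $n/\log n$ & $(n+nP/\log n)^{1/3}T^{2/3}$\\
Star & $n$ & $n$ & $n$ & $(n+nP)^{1/3}T^{2/3}$\\
Corridor of rooms & $\ell$ & $m$ & $1$ & $\sqrt{m(\ell+P)T}+(\ell+P)^{1/3}T^{2/3}$\\
\hline
\end{tabular}
\end{center}

On a line, competing with a path that crosses the entire graph costs essentially the same as competing with a fixed node. Moreover, the regret is sublinear whenever $n,P\le T^{1-\xi}$ for a fixed $\xi>0$. The bound~\eqref{eq:old} is sublinear only when $n^2P$ is below $T$.

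If $G$ has chromatic number $\chi$, then $\alpha\ge n/\chi$ and $\kappa\ge\lambda/\chi$. For planar graphs and graphs of bounded degree, the rate is therefore $(n+\lambda P)^{1/3}T^{2/3}$. Up to a constant, $\lambda$ is the \emph{local density} of $G$, which Feige~\cite{Feige} showed to be within a polylogarithmic factor of the bandwidth of $G$. On such maps, the fastest benchmark that can be tracked with vanishing average regret has speed equal to the reciprocal of the bandwidth, up to $T^{o(1)}$, provided $n\le T^{1-\xi}$.

\section{Conclusion and Future Work}

Under time-varying rewards, four parameters of the graph determine the regret against every path, up to a subpolynomial factor, and one algorithm attains the rate for all path lengths. The result concerns what is achievable in principle. The powers of $L$ are large, the construction uses independence numbers, and we make no claim of practical efficiency. The main question left open is whether the factor $\exp(O(\sqrt{\log D\log\log T}))$ can be removed for an agent that has to walk. Directed graphs are also open, since both planning lemmas use that edges can be traversed in either direction.

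\appendices

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Fix the reward table, the benchmark $u$ and an allowance $\theta\in(0,1]$. Let $y_t\in[-1,1]$ be the average reward of $u$ over the last $q$ steps of slot $t$, minus $\theta$. Since $r\le\delta q\le q$, a run of $\tau'$ steps that contains $\tau$ complete slots has regret at most
\begin{equation}\label{eq:convert}
q\sum_{t\le\tau}(y_t-Z_t)+(\theta+\delta)\tau'+2q.
\end{equation}
Given a default, the \emph{advantage} of the benchmark on an interval $I$ of slots is
\[
A(I)=\sum_{t\in I\cap F}(y_t-z_t).
\]
Each term is at most $1$. Put $\zeta=4\sqrt{LM}$. By Azuma's inequality, a martingale starting at zero, with at most $M$ increments of absolute value at most $2$, exceeds $\zeta$ at a fixed time with probability at most $e^{-2L}$.

A window $J$ is \emph{$a$-promising} for a class $\U$ if
\begin{enumerate}
\item the restriction of $u$ to $J$ belongs to $\U$,
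\item $A(J)\ge a$, and
\item $A(J')\ge-2La$ for every prefix $J'$ of $J$.
\end{enumerate}
The default is fixed in Lemmas~\ref{lem:window}--\ref{lem:hits}.

\vspace{5pt}
\noindent\textbf{A large advantage yields promising windows.}

\begin{lemma}\label{lem:window}
Let $b\in[1:T]$ be a power of two, and let $u$ be a concatenation of at most $b$ members of a class $\U$ that is closed under subsequences. Suppose $A([1:\tau])\ge\Gamma\ge L^3b$. Then there are $k,w\in\{1,2,4,\dots\}$ with $k\le b$ such that $[1:\tau]$ contains $k$ windows of length $w$ that are $a$-promising for $\U$, where $a=\Gamma/(kL^3)$. In particular, $kw\le\tau$ and $1\le a\le w$.
\end{lemma}
\begin{proof}
Discard the fewer than $b$ slots that meet more than one piece of $u$. The rest of $[1:\tau]$ consists of $b$ intervals, possibly empty, each inside one piece. Their total advantage is at least $\Gamma/2$. Let $A_{(1)}\ge\dots\ge A_{(b)}$ be the positive parts of their advantages. Then
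\[
\Gamma/2\le\sum_jA_{(j)}\le\sum_{K\in\{1,2,4,\dots,b\}}KA_{(K)} .
\]
The last sum has at most $L/2$ terms, so some $K$ has $A_{(K)}\ge\Gamma/(KL)$. Put $k=\max\{1,K/L\}$. Then $K$ of the intervals have advantage at least $La$.

In each of them choose a shortest subinterval $I$ with $A(I)\ge La$. By minimality, every nonempty proper prefix of $I$ has advantage in $(0,La)$, and $A(I)\le La+1\le2La$. Hence every subinterval of $I$ has advantage at least $-2La$. Now $I$ is a disjoint union of at most $L$ windows. One of these has advantage at least $a$, and so is promising.

We have found $K$ disjoint promising windows. There are at most $L$ possible lengths, so at least $\lceil K/L\rceil=k$ of them have the same length.
\end{proof}

\vspace{5pt}
\noindent\textbf{A trial detects a promising window.}

\begin{lemma}\label{lem:detect}
If $J$ is $a$-promising for the class of a $(V,\theta)$-learner, then a trial of that learner on $J$ succeeds with probability at least $1-2/T$.
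\end{lemma}
\begin{proof}
We analyze the trial with retirement for a low score disabled, and show that with the stated probability it never meets either condition for retirement. Consider three events.

First, fewer than $h$ slots are claimed. The mean number is at most $h/2$, so by Chernoff's bound this fails with probability at most $e^{-h/6}$.

Second, for every prefix $J'$ of $J$,
\[
\sum_{t\in J'\cap F}\big(y_t\one\{t\text{ training}\}-Z_t\one\{t\text{ control}\}\big)\ge\rho A(J')-\sqrt{Lh}.
\]
The summands are independent, lie in $[-1,1]$, have means $\rho(y_t-z_t)$, and have total variance at most $h/2$. Since $L\le h$, Bernstein's inequality and a union bound give failure probability at most $Te^{-L/3}$.

Third, the sum of $y_t-Z_t$ over the training slots of every prefix is at most $\sqrt{vh}$. Condition on a choice of claimed slots satisfying the first event. The copy then faces a fixed table, and the corresponding subsequence of $u$ belongs to its class. Dividing~\eqref{eq:learner} by $q$ shows that the third event fails with probability at most $1/T$.

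Suppose all three events hold. Using $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, the score after $J'$ is at least
\[
A(J')-\frac{\sqrt{Lh}+\sqrt{vh}}{\rho}-\frac{\eta h}{\rho^2}.
\]
By~\eqref{eq:params}, $h/\rho^2\le5w/\rho=5a^2/(L^7v)$. The subtracted terms therefore total at most $5a/L^3+5a/L\le a/2$. So the score never falls below $-3La$, and it ends at $a/2$ or more.
\end{proof}

\vspace{5pt}
\noindent\textbf{The cost and the gain of a series.}

Let $z_t+g_t$ be the mean reward of the proposal in a free slot $t$, given the past, and put $g_t=0$ for $t\notin F$. Let $N_\tau$ be the number of windows completed by slot $\tau$ in which some trial succeeded.

\begin{lemma}\label{lem:series}
Every series has the following properties.
\begin{enumerate}
\item[(i)] The sum of $z_t-Z_t$ over its claimed slots up to $\tau$ is at most $4L\rho a$ times the number of trials started, plus the value at $\tau$ of a zero-mean martingale with increments bounded by $2$.
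\item[(ii)] For fixed $\tau$, with probability at least $1-e^{-L}$, we have $\sum_{t\le\tau}g_t\ge aN_\tau/4-1-a/L^5$.
\item[(iii)] For a stopping time $\sigma\le M$, we have $\E\sum_{t\le\sigma}g_t\ge a\,\E N_\sigma/4-1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $x_{i,t}$ be the reward that the copy of trial $i$ would earn in slot $t$, or $z_t$ if the trial has retired. It is determined before the draw for slot $t$. For $t\in F$, the estimate $e_{i,t}$ has conditional mean $x_{i,t}-z_t$.

(i) The variables $\one\{t\text{ claimed}\}(z_t-Z_t)+\rho\sum_ie_{i,t}$ have conditional mean zero and absolute value at most $2$. For each trial, $\sum_te_{i,t}$ is at least its score. The score is at least $-3La$ before the last nonzero update, and that update lowers $\sum_te_{i,t}$ by at most $1/\rho\le a$. Hence $-\rho\sum_te_{i,t}\le4L\rho a$ at all times.

(ii), (iii) Put $\hat g_t=\sum_i\nu_ie_{i,t}/(1+\sum_j\nu_j)$, using the weights before slot $t$. Its conditional mean is $g_t$, and slot $t$ multiplies $1+\sum_j\nu_j$ by $1+\eta\hat g_t$. A window has at most $1/(2\rho)\le T$ trials. So $\ln(1+\sum_j\nu_j)$ is at most $T^{-2}$ at the start of a window and is never negative. At the end of a successful window it is at least $\eta a/2-3\ln T\ge\eta a/4$. Summing over at most $T$ windows, and using $\eta T\ge1$, we get
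\begin{equation}\label{eq:wealth}
\sum_{t\le\tau}\hat g_t\ \ge\ \frac1\eta\sum_{t\le\tau}\ln(1+\eta\hat g_t)\ \ge\ \frac{aN_\tau}{4}-1 .
\end{equation}
Optional stopping gives (iii). The product $\prod_{t\le\tau}(1+\eta\hat g_t)e^{-\eta g_t}$ is a nonnegative supermartingale, so it exceeds $e^L$ with probability at most $e^{-L}$. Together with~\eqref{eq:wealth} and $L/\eta=a/L^5$, this gives (ii).
\end{proof}

\vspace{5pt}
\noindent\textbf{Few trials per window are enough.}

The next lemma is the source of the additive bound. With uniform sampling, only about $mk/b=L^2$ trials of the right learner would fall in the $k$ promising windows.

\begin{lemma}\label{lem:hits}
Consider a stage of \textup{\texttt{Combine}} with parameters $(k,w)$. Suppose $[1:\tau]$ contains $k$ windows of length $w$ that are $a$-promising for the class of learner $i^*$. Then $\Pr(N_\tau\ge k/8)\ge1/6$.
\end{lemma}
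\begin{proof}
Let $N=\sum_jc_j$ be the current number of successful windows. Define the nondecreasing potential
\[
\Xi=N+\frac{4b}{m}\sum_{j=1}^{c_{i^*}}\frac1j .
\]
Condition on the past at the start of a promising window, and suppose $N<k$. We claim that $\Xi$ increases by at least $1/2$ in expectation during this window. This is clear if the window is successful with probability at least $1/2$, so assume otherwise.

Fix one of the $m$ trials. Since $N<k\le b$, it selects $i^*$ with probability at least $(1+c_{i^*})/(2b)$. Given this selection, it succeeds with probability at least $3/4$ by Lemma~\ref{lem:detect}. The outcomes of the other trials are independent of its selection, so the probability that one of them succeeds is still below $1/2$. Thus, with conditional probability at least $1/4$, the fixed trial is the only one to succeed.

These events are disjoint for different trials, and each increments $c_{i^*}$. The expected increase of $\Xi$ is therefore at least
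\[
m\cdot\frac{1+c_{i^*}}{2b}\cdot\frac14\cdot\frac{4b}{m(1+c_{i^*})}=\frac12,
\]
which proves the claim.

Stop when $N=k$ or at slot $\tau$, whichever comes first, and put $p=\Pr(N_\tau\ge k/8)$. With probability at least $1-p$, all $k$ promising windows start before the stop. Hence $\E\Xi\ge(1-p)k/2$ at the stop. On the other hand, $\E N\le k/8+pk$ at the stop, and the second term of $\Xi$ is at most $(4k/L^2)(1+\ln k)\le k/8$. So $(1-p)/2\le1/4+p$, that is, $p\ge1/6$.
\end{proof}

\vspace{5pt}
\noindent\textbf{The composition bound.}

\begin{proof}[Proof of Proposition~\ref{prop:combine}]
If $M=0$, the regret is at most $H\le\sqrt{2qH}$, which suffices. Otherwise we show that, with probability at least $1-1/T$,
\begin{equation}\label{eq:goal}
\sum_{t\le\tau}(y_t-Z_t)\le6\Gamma_*\qquad\text{for all }\tau\le M.
\end{equation}
This implies the proposition by~\eqref{eq:convert}. Indeed, $qM\le H$ and $q\le2r/\delta$, so
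\[
6q\Gamma_*+2q\le8L^{12}\sqrt{b(q+V)H}\le\sqrt{L^{25}b(V+r/\delta)H}.
\]

If $\Gamma_*>M$, then~\eqref{eq:goal} is trivial. So assume $\Gamma_*\le M$. Then $b\le M\le T$, $\Gamma_*\ge L^{12}b$ and $\zeta\le\Gamma_*/L^{11}$. There are at most $L^7$ stages. Each has at most $L^2$ allowed pairs $(k,w)$, and at least one, since $k=1$ is allowed with the largest $w\le M$.

A stage claims each of its free slots with probability
\begin{equation}\label{eq:pi}
\pi=2m\rho=\frac{2L^{15}bv\,kw}{\Gamma^2}\le\frac{2\Gamma_*^2}{L^9\Gamma^2}\le\frac12,
\end{equation}
so it is well defined. It starts at most $2mM/w$ trials, and
\begin{equation}\label{eq:pay}
\frac{2mM}{w}\cdot4L\rho a=\frac{8L^{13}bvM}{\Gamma}\le\frac{8\Gamma_*}{L^{11}}.
\end{equation}

Fix $\tau$. Let $A_\ell$ be the advantage $A([1:\tau])$ over the default produced by stage $\ell$, with $A_0$ referring to the initial default. A stage uses only the outcomes of slots it has claimed, so it is unaffected by later stages. We may thus analyze stage $\ell$ conditionally on all the randomness of earlier stages.

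\emph{Effect of one stage.}
In terms of the default received by stage $\ell$,
\[
A_\ell=\sum_{t\le\tau,\ t\in F}\one\{t\text{ not claimed}\}(y_t-z_t-g_t).
\]
The quantity $g_t$ is determined before the draw for slot $t$. By Azuma's inequality, $A_\ell\le(1-\pi)(A_{\ell-1}-\sum_{t\le\tau}g_t)+\zeta$. Combine this with Lemma~\ref{lem:series}(ii) and the bound $1+a/L^5+\zeta\le\Gamma/L^7$. Except with probability $2e^{-L}$,
\begin{equation}\label{eq:step}
A_\ell^+\le\big(A_{\ell-1}-aN_\tau/4\big)^++\Gamma/L^7 .
\end{equation}
Similarly, Azuma's inequality, Lemma~\ref{lem:series}(i) and~\eqref{eq:pay} show that, except with probability $2e^{-L}$,
\begin{equation}\label{eq:claimed}
\sum_{t\le\tau\text{ claimed by }\ell}(y_t-Z_t)\le\pi A_{\ell-1}+8\Gamma_*/L^{11}+2\zeta .
\end{equation}

Call the stage \emph{productive} if $A_{\ell-1}<\Gamma$ or $aN_\tau/4\ge\Gamma/(32L^3)$. The second condition is equivalent to $N_\tau\ge k/8$. If $A_{\ell-1}\ge\Gamma$, Lemma~\ref{lem:window} supplies an allowed pair $(k,w)$, which the stage draws with probability at least $L^{-2}$. By Lemma~\ref{lem:hits}, each stage is therefore productive with conditional probability at least $1/(6L^2)$. By Chernoff's bound, at least $L^4/12$ of the $L^6$ stages sharing a value of $\Gamma$ are productive, except with probability $e^{-L}$. Assume from now on that none of these exceptional events occurs.

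\emph{Effect of the stages sharing a value of $\Gamma$.}
Suppose the advantage is at most $4\Gamma$ before these stages. By~\eqref{eq:step}, its positive part rises by at most $\Gamma/L$ in total, so it stays below $5\Gamma$. If it were at least $\Gamma$ before each of these stages, its positive part at the end would be at most
\[
5\Gamma-\frac{L^4}{12}\cdot\frac{\Gamma}{32L^3}<0,
\]
which is impossible. So it is below $\Gamma$ at some point, and at most $2\Gamma=4(\Gamma/2)$ at the end. Since $A_0\le M$, induction shows that $A_{\ell-1}\le5\Gamma$ at every stage, and that the final advantage is at most $4\Gamma_*$.

\emph{Total regret.}
By~\eqref{eq:pi}, the right side of~\eqref{eq:claimed} is at most $11\Gamma_*/L^9$. All claimed slots together therefore contribute at most $\Gamma_*$. The remaining slots contribute at most $4\Gamma_*+\zeta$, by one more application of Azuma's inequality. This gives~\eqref{eq:goal} for the fixed $\tau$, with failure probability at most $6L^7e^{-L}\le T^{-2}$. A union bound over $\tau$ finishes the proof.
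\end{proof}

\vspace{5pt}
\noindent\textbf{Recursion over regions.}

\begin{proof}[Proof of Proposition~\ref{prop:known}]
Put $\delta=\theta/L$, $W_j=L\Lambda\beta^{j+1}$ and $V_j=L^{27j+2}\beta W_j$. Let $j^*$ be the least $j\ge0$ with $W_j\ge\omega(S)$. Since $\omega(S)\le\Lambda D$, we have $j^*\le\log_\beta D$, and so $j^*+2\le L$. Since $\Lambda\le\omega(S)$, we also have $W_{j^*}\le L\beta\,\omega(S)$.

We claim that, for $j\le j^*$, every connected $X$ with $\omega(X)\le W_j$ has a $(V_j,(j+1)\delta)$-learner for $(X,\beta^j)$. For $j=0$ this follows from Proposition~\ref{prop:base}.

For $j\ge1$, apply Lemma~\ref{lem:split} with $P=\beta^j$ and $W=W_{j-1}$. It gives at most $(1+\log_2n)(1+34\beta)\le L\beta$ regions. Repeat some of them to obtain exactly $b=L\beta$. Let $u\in\U(X,\beta^j)$. The shortest paths in $G[X]$ between consecutive terms of $u$ all lie within distance $\beta^j$ of $u_1$, hence in one region $X_i$. So $u\in\U(X_i,\beta^j)$, and $u$ is a concatenation of at most $\beta\le b$ members of $\U(X_i,\beta^{j-1})$. Apply Proposition~\ref{prop:combine} with $r=2\alpha(X)$. Since $r/\delta\le2W_j\le V_{j-1}$, the new parameter is at most $2L^{26}\beta V_{j-1}\le V_j$. This proves the claim.

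Finally apply Proposition~\ref{prop:combine} with $X=X_1=\dots=X_b=S$, $r=2\alpha$ and $P'=\beta^{j^*}$. Take for $b$ the least power of two that is at least $\max\{1,P/\beta^{j^*}\}$. The allowance becomes $(j^*+2)\delta\le\theta$, and the parameter is at most
\[
4L^{25}\big(1+P/\beta^{j^*}\big)V_{j^*}\le L^{27j^*+29}\beta^2\big(\omega(S)+\Lambda P\big)\le\mathsf V(\theta,P).\qedhere
\]
\end{proof}

\vspace{5pt}
\noindent\textbf{Adapting to the path length.}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $P=P(u)$, so that $u\in\U(S,P+1)$. Note that $\mathsf V(\theta,P+1)\le2\mathsf V(\theta,P)$. If no level $\gamma$ has $P_\gamma\ge P+1$, then $T<\mathsf V(1,P+1)\le4\Phi(n+\lambda P)$. In that case the regret is at most $T\le2\sqrt\Phi\,\Psi(P)$.

Otherwise let $\gamma_*$ be the least such level. Then $\gamma=\gamma_*/2$ satisfies $\gamma^2T<\mathsf V(\gamma,P+1)$. Hence $\gamma^2T<4\Phi(n+\lambda P)$ or $\gamma^3T<4\Phi(\alpha+\kappa P)$. Either way,
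\begin{equation}\label{eq:gamma}
\gamma_*T\le4\sqrt\Phi\,\Psi(P).
\end{equation}

\emph{The parameters of an epoch.}
Condition on the history before the epoch of level $\eps$. We have $q\le2\alpha/\eps$ and $\eps^2T\ge\Phi\alpha/\eps\ge\Phi q/2$. Consequently
\[
T/4\le qM\le T,\qquad \eps^2M\ge1,\qquad 2q\le\eps T,\qquad \zeta\le L\eps M .
\]
For a level $\gamma>\eps$ and $b=\gamma/\eps$,
\[
\mathsf V(\gamma,P_\gamma/b)\le\eps^2T+\gamma^2T/b\le2\gamma\eps T .
\]
So $v=8\gamma\eps M$ is a valid choice in~\eqref{eq:params}. Also $b\le T$ and $\Gamma=L^{16}b\eps M\ge L^3b$.

There are at most $L^3$ series. Each has $\rho=L^{13}vwk^2/\Gamma^2\le8L^{-19}$, so the probabilities used in a free slot sum to at most one. Each also has $a\ge L^{13}\eps M$.

For the analysis, extend the table by zeros and $u$ by its last node, and let all parts of the epoch run for $M$ slots. The real epoch contains $\sigma$ complete slots, where $\sigma$ is the time of the first success or the last complete slot before step $T$, whichever comes first. This is a stopping time. Let $p$ be the probability that the epoch ends with a success. For every slot, let $z_t$ be the reward that the main copy would earn. In its training slots $Z_t=z_t$.

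\emph{The agent against the main copy.}
Condition also on the randomness of the main copy, including its training slots. By Lemma~\ref{lem:series}(i), the slots claimed by one series cost in expectation at most
\[
\frac Lk\cdot\frac{2M}{w}\cdot4L\rho a=\frac{8L^{12}vM}{\Gamma}=\frac{64\,\eps M}{L^4}.
\]
Each proposal is played with probability $1/(2L^3)$ in every free slot. Apply Lemma~\ref{lem:series}(iii), sum over the series, and average over the main copy. This gives
\begin{equation}\label{eq:credit}
\E\sum_{t\le\sigma}(z_t-Z_t)\le2\eps M-\tfrac18L^{10}p\,\eps M .
\end{equation}

\emph{The main copy against the benchmark.}
Define $y_t$ with the allowance $\theta=\max\{\eps,\gamma_*\}$. The value $z_t$ is determined before the fair coin of slot $t$ is tossed. So, except with probability $2Te^{-2L}$, on every prefix the sums of $y_t-z_t$ over the free slots and over the training slots of the main copy differ by at most $\zeta$.

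Suppose $\eps\ge\gamma_*$. Then $u$ belongs to the class of the main copy. Except with probability $1/T$, the sum over its training slots is at most $\sqrt{\eps^2TM/q}\le2\eps M$ on every prefix. Hence $\sum_{t\le\sigma}(y_t-z_t)\le2L\eps M$.

Suppose $\eps<\gamma_*$, and take $b$ and $\Gamma$ for the level $\gamma=\gamma_*$. Then $u$ is a concatenation of at most $b$ members of $\U(S,P_{\gamma_*}/b)$. Let $\tau$ be the first slot with $A([1:\tau])\ge\Gamma$, if there is one. It is determined by the randomness of the main copy. By Lemma~\ref{lem:window}, some series has $k$ promising windows in $[1:\tau]$. It starts a trial in one of them except with probability $e^{-L}$. By Lemma~\ref{lem:detect}, the first such trial succeeds except with probability $2/T$, and then $\sigma\le\tau$. Whether or not $\tau$ exists, we get $A([1:\sigma])\le\Gamma+1$. Hence $\sum_{t\le\sigma}(y_t-z_t)\le3L^{16}\gamma_*M$.

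In both cases the exceptional events have total probability at most $3/T$. They add at most $3$ to the expectation of the sum.

\emph{Summing over epochs.}
Combine these bounds with~\eqref{eq:credit} and~\eqref{eq:convert}. The conditional expected regret of the epoch is at most
\[
\begin{cases}
4L^{16}\gamma_*T,&\eps<\gamma_*,\\[2pt]
3L\eps T-\frac1{32}L^{10}p\,\eps T\le3L\eps T(1-2p),&\eps\ge\gamma_*.
\end{cases}
\]
Let $\pi_\eps$ be the probability that level $\eps$ is reached. A level counts as reached after a success at the previous level, even if no steps remain. Level $1$ has no series, so $\pi_2=0$. The epochs with $\eps\ge\gamma_*$ contribute at most
\[
3LT\sum_{\eps\ge\gamma_*}(\eps\pi_\eps-2\eps\pi_{2\eps})\le3L\gamma_*T .
\]
There are at most $L$ other epochs. By~\eqref{eq:gamma}, the total regret is at most $5L^{17}\gamma_*T\le20L^{17}\sqrt\Phi\,\Psi(P)$. Finally,~\eqref{eq:V} gives
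\[
\log_2\Phi\le30\log_2L+29\sqrt{\log_2(2D)\log_2L}+2,
\]
which yields the stated factor.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use two published lower bounds for bandits with $m\ge2$ arms and horizon $H$. In both, regret is measured against the best arm in hindsight, and the expectation includes the draw of the table.
\begin{enumerate}
\item[(a)] \cite[Theorem 5.1]{Auer} There is a distribution over reward tables in $[0,1]$ under which every algorithm has expected regret at least $\frac1{20}\min\{H,\sqrt{mH}\}$.
\item[(b)] \cite[Theorem 2]{DDKP} If $H\ge\max\{m,6\}$, there is a distribution over loss tables in $[0,1]$ under which every algorithm has expected regret plus number of switches at least $m^{1/3}H^{2/3}/(100\log_2H)$. The first round may count as a switch.
\end{enumerate}
Below, $c$ denotes positive absolute constants.

\vspace{5pt}
\noindent\textbf{One phase.}
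Let $X\subseteq S$ with $|X|\ge2$, and let $1\le H\le T$. Put the rewards of (a) on $X$ and zero elsewhere. From any starting node, the agent has expected regret against the best node of $X$ at least
\begin{equation}\label{eq:lb1}
\tfrac1{20}\min\{H,\sqrt{|X|H}\}.
\end{equation}
If $\alpha(X)\ge2$, we claim that some distribution forces expected regret at least
\begin{equation}\label{eq:lb2}
\frac{c}{\log T}\min\{H,\alpha(X)^{1/3}H^{2/3}\}.
\end{equation}

Suppose $H\ge6$, and take an independent set $I\subseteq X$ of size $m=\min\{\alpha(X),H\}$. Draw losses $\ell_t$ on $I$ from (b). Set $f_t=1-\ell_t/2$ on $I$ and $f_t=0$ elsewhere. The agent defines a bandit player on $I$, which plays the node of $I$ most recently visited, or a fixed node before the first visit.

At each step outside $I$, the agent earns at least $1/2$ less than this player. Since $I$ is independent, every switch of the player after the first round immediately follows a step outside $I$. Thus the expected regret of the agent is at least
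\[
\frac12\Big(\frac{m^{1/3}H^{2/3}}{100\log_2H}-1\Big).
\]
This gives~\eqref{eq:lb2} when the inner fraction is at least $2$. When it is smaller, or when $H<6$, the bound $1/20$ from~\eqref{eq:lb1} gives~\eqref{eq:lb2}.

\vspace{5pt}
\noindent\textbf{Many phases.}
Let $X=B(x,r)$, $P'=\min\{P,T/4\}$ and $k=1+\lfloor P'/(2r)\rfloor$. Use $k$ independent phases of length $H=\lfloor3T/(4k)\rfloor\ge3T/(8k)$, separated by gaps of $2r$ steps. All rewards outside the phases are zero. The gaps take at most $P'\le T/4$ steps, so the construction fits in the horizon.

An admissible path can stay at the best node of $X$ in each phase and walk to the next one during the gap. It makes at most $P'\le P$ moves. By independence, the bounds for one phase hold conditionally on the earlier phases. Summing them shows that $R^*(G,T,P)$ is at least
\[
c\min\{T,\sqrt{k|X|T}\},
\qquad\text{and, if }\alpha(X)\ge2,\text{ at least}\qquad
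\frac c{\log T}\min\{T,(k\,\alpha(X))^{1/3}T^{2/3}\}.
\]

Taking $r=D$, so that $X=S$, and using $k\ge1$ gives the terms with $n$ and $\alpha$. A ball attaining $\lambda$ has $k|X|\ge\lambda P'/2$. A connected non-complete graph contains an induced path on three nodes, so $\alpha\ge\kappa\ge2$. Hence a ball attaining $\kappa$ has $\alpha(X)\ge2$ and $k\,\alpha(X)\ge\kappa P'/2$.

If $P>T/4$, the bound involving $\lambda$ is already $cT$. Otherwise $P'=P$, and the largest of the four bounds is at least $c\min\{T,\Psi(P)\}/\log T$.\qed

\section{Proof of Proposition~\ref{prop:base}}\label{app:base}

We have $|X|\le Q\le10\,\omega(X)$ and $9\alpha(X)\le\delta Q$, so a batch has at most $2Q$ steps. If $K<L$, the regret is at most $H\le\sqrt{2LQH}$, which suffices. So assume $K\ge L$, and write $\eta=\eta_0\le1$. Then $L/\eta=\eta K$.

Consider one batch and condition on the past. Let $\bar\ell(i)$ be the average of $1-f_t(i)$ over the $Q+7\alpha(X)$ steps spent on the cycle. Because of the random starting position, each of these steps is a marked step at $i$ with probability $Qp_i/(Q+7\alpha(X))$. Hence
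\[
\E Y_i=p_i\bar\ell(i),\qquad 0\le Y_i\le p_i+1/Q,\qquad \sum_iY_i\le1 .
\]

\vspace{5pt}
\noindent\textbf{The estimates are not too large.}
Put $x=(\eta/Q)/(p_i+\eta/Q)$. Then $\E\hat\ell(i)=(1-x)\bar\ell(i)$ and $\eta\hat\ell(i)\le\min\{1,\eta+x\}$. Since $e^y\le1+y+y^2$ for $y\le1$,
\[
\E e^{\eta\hat\ell(i)}\le1+\eta\bar\ell(i)(1-x)(1+x+\eta)\le\exp\big(\eta\bar\ell(i)+\eta^2\big).
\]
Apply the maximal inequality for nonnegative supermartingales and a union bound over $i$. With probability at least $1-ne^{-L}\ge1-1/T$, for all $i$ and all initial sequences of batches,
\begin{equation}\label{eq:ix}
\sum\hat\ell(i)\le\sum\bar\ell(i)+2\eta K\le3K .
\end{equation}
Here and below, sums without an index run over those batches.

\vspace{5pt}
\noindent\textbf{Exponential weights.}
For every node $u\in X$, the standard inequality for nonnegative losses gives
\[
\sum\langle p,\hat\ell\rangle\le\sum\hat\ell(u)+\frac{\ln|X|}{\eta}+\frac\eta2\sum\sum_ip_i\hat\ell(i)^2 .
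\]
In each batch,
\[
\sum_iY_i=\langle p,\hat\ell\rangle+\frac\eta Q\sum_i\hat\ell(i),\qquad
\sum_ip_i\hat\ell(i)^2\le\sum_iY_i\hat\ell(i)\le1+\frac1Q\sum_i\hat\ell(i).
\]
Combining these with~\eqref{eq:ix} and $|X|\le Q$ yields
\[
\sum\Big(\sum_iY_i-\bar\ell(u)\Big)\le2\eta K+\frac L\eta+\frac{\eta K}2+\frac{3\eta}{2Q}\cdot3K|X|\le8\sqrt{LK}.
\]

In one batch the agent loses at most $Q\sum_iY_i+9\alpha(X)$, while the node $u$ loses at least $Q\bar\ell(u)$. An incomplete batch costs at most $2Q$. Since $QK\le H$, the regret after any $\tau\le H$ steps is at most
\[
\delta\tau+8Q\sqrt{LK}+2Q\le\delta\tau+10\sqrt{LQH}\le\delta\tau+\sqrt{L^2\omega(X)H}.
\]
This is the guarantee of Definition~\ref{def:learner}.\qed

\end{document}
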